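# On false edges and their reach in half-quadratic image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Half-quadratic restoration penalizes each horizontal and vertical difference of an image by a potential that is meant to keep edges. We ask whether the potential can also create edges, and how far from the true ones. We consider even convex potentials whose derivative is concave on the positive axis. For denoising with regularization parameter $\beta$ and a potential with asymptote $|t|-\gamma$, we prove that false edges reach a distance of exact order $\sqrt{\beta/\gamma}$ pixels when $\beta/\gamma$ is large. Under grid refinement, every potential in the class either keeps no edge in denoising or creates false ones. False edges persist, spread over a multiple of the blur width, under every sufficiently narrow nonnegative blur. The main tool is an interior gradient estimate on the planar grid with absolute constants. It also extends a regularity theorem of Bildhauer and Fuchs for planar splitting-type integrals to the endpoint exponent $\mu=2$, with a bounded derivative, and we show that interior jumps occur for every $\mu>2$.

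*Keywords:* Half-quadratic regularization; Image restoration; False edge; Interior gradient estimate; Linear growth

## 1. Introduction

In image restoration one has to recover an $n\times n$ image from an observation $\mathbf b$ that has been degraded by a blur $\mathbf A$ and by noise. A standard estimate is a minimizer $\hat{\mathbf x}$ of

$$
\mathcal J(\mathbf x)=\|\mathbf A\mathbf x-\mathbf b\|_2^2+\beta\Phi(\mathbf x),\qquad 
\Phi(\mathbf x)=\sum_z\big[\phi(D_1x(z))+\phi(D_2x(z))\big]. \tag{1.1}
$$

Here $\beta>0$, $z$ runs over the pixels, and $D_kx(z)=x(z+e_k)-x(z)$. We regard images as $n$-periodic functions on $\mathbb Z^2$ and write $Q_m=\{-m,\dots,m\}^2$.

We call a potential $\phi\not\equiv0$ *admissible* if it is even, convex and $C^1$, $\phi(0)=0$, and $\phi'$ is concave on $[0,\infty)$. We put

$$
\Gamma(t)=\Gamma_\phi(t)=t\phi'(t)-\phi(t)=\int_0^{|t|}s\,d\phi'(s),\qquad \gamma=\lim_{t\to\infty}\Gamma(t). \tag{1.2}
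$$

The number $\gamma$ is finite exactly when the graph of $\phi$ has an asymptote, which is then $\phi'(\infty)|t|-\gamma$. The five edge-preserving potentials listed by Huang and Lu [1] are admissible, up to normalization:

| Potential | $\gamma$ |
|---|---|
| $\phi_1=\lvert t\rvert^\alpha$, $1<\alpha<2$ | $\infty$ |
| $\phi_2=\lvert t\rvert-\alpha\log(1+\lvert t\rvert/\alpha)$ | $\infty$ |
| $\phi_3=\sqrt{\alpha+t^2}-\sqrt\alpha$ | $\sqrt\alpha$ |
| $\phi_4=\log(\cosh\alpha t)/\alpha$ | $(\log2)/\alpha$ |
| $\phi_5$, the Huber function with threshold $\alpha$ | $\alpha/2$ |

In [1], the Newton method is applied to the additive half-quadratic form [2] of (1.1), and the Hessian is preconditioned through block decompositions. Let $\mathbf G$ collect the differences $D_1,D_2$. When the auxiliary variable is eliminated from the Hessian at the minimizer, the remaining Schur complement is

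$$
2\mathbf A^T\mathbf A+\beta\,\mathbf G^T\operatorname{diag}\big(\phi''(\mathbf G\hat{\mathbf x})\big)\mathbf G. \tag{1.3}
$$

Its weights degenerate on the edges of $\hat{\mathbf x}$. Both for image quality and for preconditioning, one would like these to be edges of the data. *Can $\hat{\mathbf x}$ have an edge in a region where $\mathbf b$ is constant, and how deep inside that region?*

For isotropic total variation denoising in the continuum, Caselles, Chambolle and Novaga [3] proved that no new jumps arise. Valkonen [4] treated the isotropic Huber regularizer, and Chambolle and Łasica [5] treated regularizers that are differentiable along inner variations. For the nonsmooth potential $\phi(t)=|t|$, Łasica, Moll and Mucha [6] showed that new jumps can appear. We know of no corresponding result for smooth potentials in the separable form (1.1).

The closest regularity result concerns the integral

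$$
I[u]=\int_{\mathcal D}f_1(\partial_1u)+f_2(\partial_2u) \tag{1.4}
$$

on a bounded Lipschitz domain $\mathcal D\subset\mathbb R^2$. A *generalized minimizer* is an $L^1$-limit of a minimizing sequence in $u_0+W^{1,1}_0(\mathcal D)$.

**Theorem 1.1** (Theorem 1.1 in [7]). *Let $u_0\in W^{1,2}\cap L^\infty$. Let $f_1,f_2\in C^2$ have linear growth and satisfy $c(1+|t|)^{-\mu_k}\le f_k''(t)\le C$, where $c>0$ and $\mu_k>1$. If $\mu_1<2$, then some generalized minimizer has $\partial_1u\in L^q_{\rm loc}$ for every finite $q$.*

Bildhauer and Fuchs also obtain $C^{1,\alpha}$ regularity when both exponents are below $2$. These results cover none of $\phi_2,\dots,\phi_5$, since $\phi_2$ has exponent $2$ and the others degenerate faster. The condition $\gamma=\infty$ appears in the work of Beck, Bulíček and Maringová [8] on the Dirichlet problem for isotropic densities. One-dimensional denoising is studied in [9], and a minimizer with a jump for a non-separable density is constructed in [10].

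This paper makes three contributions. In Section 2 we prove an interior estimate for $\Gamma(D_k\hat x)$ that applies to every admissible potential and every blur. In Section 3 we construct false edges and determine their reach in denoising. In Section 4 we improve Theorem 1.1 to $\partial_1u\in L^\infty_{\rm loc}$ for $\mu_1\le2$ and data in $W^{1,1}\cap L^\infty$, and we show that this range is optimal. Concluding remarks are given in Section 5.

## 2. An interior estimate for the restored image

For an admissible $\phi$ and $t>0$, concavity shows that $\phi'(t)/t$ is positive and nonincreasing, and that $\Gamma(t)\le t\phi'(t)/2$. For $p\ge0$ in the range of $\phi'$, let $\sigma(p)=\sigma_\phi(p)$ be the least $t\ge0$ with $\phi'(t)=p$, and put $\sigma(-p)=-\sigma(p)$. Then

$$
\Gamma(t)=\int_0^{\phi'(t)}\sigma(p)\,dp . \tag{2.1}
$$

We need a one-dimensional inequality of Brunn–Minkowski type (cf. [11]), whose short proof we include.

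**Lemma 2.1.** *Let $\phi$ be admissible, $q_0\le q_1$ and $r_0\le r_1$. Then*

$$
\phi'\Big(\frac{q_1+r_1}2\Big)-\phi'\Big(\frac{q_0+r_0}2\Big)\ge\frac12\min\{\phi'(q_1)-\phi'(q_0),\ \phi'(r_1)-\phi'(r_0)\}.
$$

**Proof.** The function $\phi'$ is locally absolutely continuous, and $g=\phi''$ is even and nonincreasing in $|t|$. By approximation in $L^1_{\rm loc}$ we may assume that $g$ is also continuous and positive.

Let $\kappa$ be the minimum on the right. For $0\le s\le\kappa$ define $q(s)\in[q_0,q_1]$ and $r(s)\in[r_0,r_1]$ by $\phi'(q(s))=\phi'(q_0)+s$ and $\phi'(r(s))=\phi'(r_0)+s$. The midpoint $c=(q+r)/2$ satisfies $g(c)\ge\min\{g(q),g(r)\}$. Therefore

$$
\frac{d}{ds}\phi'(c)=\frac{g(c)}2\Big(\frac1{g(q)}+\frac1{g(r)}\Big)\ge\frac12 ,
$$

and integration over $[0,\kappa]$ gives the result. □

With Section 4 in mind, we allow different nonlinearities in the two directions.

**Theorem 2.2.** *Let $\chi$ and $\bar\chi$ be admissible. Let $a_1,a_2:\mathbb R\to\mathbb R$ be such that $a_1-\chi'$, $a_2$ and $\bar\chi'-a_2$ are nondecreasing, and put*

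$$
\mathcal L_kx(z)=a_k(D_kx(z))-a_k(D_kx(z-e_k)).
$$

*Let $m\ge1$. Suppose that $x$ has oscillation at most $\Omega$ on $Q_m$ and that $|\mathcal L_1x+\mathcal L_2x|\le F$ on $Q_{m-1}$. Then, with $\tau=\Omega/m$,*

$$
\Gamma_\chi(D_1x(0))\le 8F\Omega+24\,\tau\chi'(\tau)+32\,\tau\bar\chi'(\tau). \tag{2.2}
$$

The proof compares two points of one row, as in the methods of Kruzhkov and of Ishii and Lions; see [12,13]. The usual subtraction of the equations at the two points is unsuitable here, because their vertical coefficients need not be comparable. We use the two equations separately.

**Proof.** We may assume $\Omega>0$. After replacing $x$ by $-x$ and $a_k(t)$ by $-a_k(-t)$ if necessary, we have $M=D_1x(0)\ge0$. Write $\Gamma=\Gamma_\chi$ and put

$$
\lambda=4F+\frac{8\chi'(\tau)+16\bar\chi'(\tau)}m .
$$

Since $\Gamma(4\tau)\le8\tau\chi'(\tau)$, it suffices to derive a contradiction from

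$$
\Gamma(M)>2\lambda\Omega+\Gamma(4\tau). \tag{2.3}
$$

*Step 1. A two-point function.* Define

$$
t_0=M,\qquad t_l=\sigma_\chi\big((\chi'(M)-l\lambda)_+\big)\quad(l\ge1),\qquad \omega(l)=\frac12\sum_{s=0}^{l-1}t_s .
$$

By (1.2), $\Gamma(t_s)-\Gamma(t_{s+1})\le\lambda t_s$. Thus $\Gamma(M)-\Gamma(t_l)\le2\lambda\omega(l)$, and (2.3) gives

$$
\omega(l)<\Omega\ \Longrightarrow\ t_l>4\tau . \tag{2.4}
$$

For $|j|\le m$ let

$$
W(j)=\max_{-m\le i\le i'\le m}\Big\{x(i',j)-x(i,j)-\omega(i'-i)-\frac{\Omega}{m^2}(i^2+i'^2)\Big\}.
$$

Clearly $W\le\Omega$. Since $M>4\tau$, the pair $(0,1)$ shows that $W(0)\ge M/2-\tau/m>0$.

*Step 2. The horizontal direction.* Let $|j|<m$ and $W(j)>0$. Take a maximizing pair $(i,i')$ and put $l=i'-i$. Positivity implies $l\ge1$, $|i|,|i'|<m$ and $\omega(l)<\Omega$. By (2.4), $t_l>4\tau$, and hence $\chi'(t_{l-1})-\chi'(t_l)=\lambda$.

Put $d=t_{l-1}-t_l$. Concavity gives $\lambda/d\le\chi'(\tau)/\tau$, so that $d\ge8\Omega/m^2$. The number

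$$
s=\frac{t_l}2+\frac{\Omega(2i'+1)}{m^2}
$$

lies in $[0,t_l]$. Comparison with the pairs $(i,i'\pm1)$ yields

$$
D_1x(i',j)\le s,\qquad D_1x(i'-1,j)\ge s+\frac d2-\frac{2\Omega}{m^2}\ge s+\frac d4 .
$$

Using concavity twice, we obtain

$$
-\mathcal L_1x(i',j)\ge\chi'(s+d/4)-\chi'(s)\ge\chi'(t_l+d/4)-\chi'(t_l)\ge\lambda/4 .
$$

Likewise, put $\tilde s=t_l/2+\Omega(1-2i)/m^2\in[0,t_l]$. Comparison with the pairs $(i\mp1,i')$ gives $D_1x(i-1,j)\le\tilde s$ and $D_1x(i,j)\ge\tilde s+d/4$. Thus $\mathcal L_1x(i,j)\ge\lambda/4$. The bound on $\mathcal L_1x+\mathcal L_2x$ now implies

$$
\mathcal L_2x(i',j)\ge\kappa,\qquad \mathcal L_2x(i,j)\le-\kappa,\qquad \kappa:=\frac\lambda4-F>\frac{4\bar\chi'(\tau)}m . \tag{2.5}
$$

*Step 3. The vertical direction.* Put

$$
q_0=D_2x(i',j-1),\quad q_1=D_2x(i',j),\quad r_0=-D_2x(i,j-1),\quad r_1=-D_2x(i,j).
$$

By (2.5) and the monotonicity of $a_2$, we have $q_0<q_1$ and $r_0<r_1$. Since $\bar\chi'$ is odd and $\bar\chi'-a_2$ is nondecreasing, $\bar\chi'$ increases by at least $\kappa$ on each of $[q_0,q_1]$ and $[r_0,r_1]$.

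Using the same pair $(i,i')$ in the rows $j\pm1$, we find

$$
W(j+1)-W(j)\ge q_1+r_1,\qquad W(j)-W(j-1)\le q_0+r_0 .
$$

Let $P_j=\bar\chi'\big((W(j+1)-W(j))/2\big)$. Lemma 2.1 shows that

$$
P_j-P_{j-1}\ge\kappa/2\qquad\text{whenever }|j|<m\text{ and }W(j)>0. \tag{2.6}
$$

In particular, $P_0\ge\kappa/4$ or $-P_{-1}\ge\kappa/4$. Property (2.6) is unchanged when the sequence $W$ is reversed, so we may assume the former. By induction, $W$ increases on $\{0,\dots,m\}$ and $P_j\ge(2j+1)\kappa/4$ for $0\le j<m$.

There are at least $m/2$ indices with $\lfloor m/2\rfloor\le j<m$, and $W(m)-W(0)\le\Omega$. One of these indices therefore has $W(j+1)-W(j)\le2\tau$. For it, $m\kappa/4\le P_j\le\bar\chi'(\tau)$, which contradicts (2.5). □

For (1.1) we take $a_1=a_2=\phi'$ and $\mathcal L=\mathcal L_1+\mathcal L_2$. Then

$$
\mathcal Lx(z)=\sum_{z'\sim z}\phi'(x(z')-x(z)),\qquad \mathcal L\hat{\mathbf x}=\frac2\beta\mathbf A^T(\mathbf A\hat{\mathbf x}-\mathbf b), \tag{2.7}
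$$

where the sum is over the four neighbors of $z$. Theorem 2.2 gives the following bound.

**Corollary 2.3.** *Let $\phi$ be admissible, let $\mathbf A$ be arbitrary, and let $\hat{\mathbf x}$ minimize (1.1). Suppose that on $z+Q_m$ the oscillation of $\hat{\mathbf x}$ is at most $\Omega$ and $|\mathbf A^T(\mathbf A\hat{\mathbf x}-\mathbf b)|\le E$. Then*

$$
\Gamma(D_k\hat x(z))\le\frac{16E\Omega}\beta+56\,\frac\Omega m\,\phi'\Big(\frac\Omega m\Big),\qquad k=1,2 .
$$

## 3. False edges and their reach

Throughout this section $\phi$ is admissible.

### 3.1. Denoising

Let $\mathbf A=\mathbf I$, so that $\hat{\mathbf x}-\mathbf b=\frac\beta2\mathcal L\hat{\mathbf x}$. Evaluating this equation at extreme points shows that $\min\mathbf b\le\hat{\mathbf x}\le\max\mathbf b$. In the same way, the map $\mathbf b\mapsto\hat{\mathbf x}$ is nonexpansive in the maximum norm.

For neighbors $z\in B$ and $z'\notin B$, we call $\phi'(\hat x(z')-\hat x(z))$ an *inflow* into $B$. The next lemma is a discrete analogue of the height estimates for capillary surfaces [14].

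**Lemma 3.1.** *Let $B$ be a rectangle with $N_1$ columns and $N_2$ rows on which $\mathbf b\ge b_0$. Let $T>0$, $\theta=\phi'(T)$ and $|\theta_1|,|\theta_2|\le\theta$. Suppose that every inflow into $B$ in a direction $\pm e_k$ is at least $\theta_k$. Then*

$$
\hat x\ge \ell-\frac{(N_1+N_2)\Gamma(T)}{2\theta}\quad\text{on }B,\qquad \ell:=b_0+\beta\Big(\frac{\theta_1}{N_1}+\frac{\theta_2}{N_2}\Big).
$$

*If $\theta_1,\theta_2\le0$ and $N_1,N_2$ are odd, then $\hat x\ge\ell$ at the center of $B$.*

**Proof.** Define $g_k$ on $\{1,\dots,N_k\}$ by

$$
g_k(l+1)-g_k(l)=\sigma\big(\theta_k(2l/N_k-1)\big),\qquad\max g_k=0 .
$$

In coordinates on $B$, let $y(i,j)=\ell+g_1(i)+g_2(j)$.

Suppose that $y-\hat x$ has a positive maximum at $z\in B$. Then $\hat x(z')-\hat x(z)\ge y(z')-y(z)$ for the neighbors $z'\in B$. For the other neighbors we use the inflow bounds. Together these give $\mathcal L\hat x(z)\ge2\theta_1/N_1+2\theta_2/N_2$. Hence $\hat x(z)\ge\ell\ge y(z)$, a contradiction. Thus $\hat x\ge y$ on $B$.

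The function $g_k$ is symmetric and is monotone on each half of its interval. By (2.1), its oscillation is at most

$$
\sum_{N_k/2<l<N_k}\sigma\big(\theta(2l/N_k-1)\big)\le\frac{N_k}{2\theta}\int_0^\theta\sigma=\frac{N_k\Gamma(T)}{2\theta}.
$$

If $\theta_k\le0$, its maximum is attained in the middle. □

Upper bounds follow by applying the lemma to $-\hat{\mathbf x}$ and $-\mathbf b$.

Our test image consists of two bright squares separated by a slit. Let $w\ge1$ be an integer, $N=12w$ and $n\ge26w$. Put $Y=\{1-N,\dots,0\}$ and

$$
B_-=Y\times Y,\qquad S=\{1,\dots,w\}\times Y,\qquad B_+=\{w+1,\dots,w+N\}\times Y .
$$

Let $\mathbf x_{w,K}$ equal $K>0$ on $B_-\cup B_+$ and $0$ on the rest of a period. It vanishes on the slit $S$ and on the square $U=\{1,\dots,N\}^2$ above it. We show that restoration closes the mouth of the slit by a jump between the adjacent rows $0$ and $1$.

**Theorem 3.2.** *Let $\mathbf A=\mathbf I$, $\mathbf b=\mathbf x_{w,K}$, $\theta=\phi'(K)$ and $\delta=\beta\theta/w$. If $K\ge3\delta$ and $192\,w^2\Gamma(K)\le\beta\theta^2$, then*

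$$
\min_S\hat x-\max_U\hat x\ge\delta/8 . \tag{3.1}
$$

*In particular, the left side is at least $\beta/(9w)$ if*

$$
\phi'(\infty)=1,\qquad \gamma<\infty,\qquad w\le\tfrac1{14}\sqrt{\beta/\gamma},\qquad K\ge3\beta/w . \tag{3.2}
$$

**Proof.** Since $0\le\hat x\le K$, all inflows lie in $[-\theta,\theta]$. We use Lemma 3.1 with $T=K$. On each of $B_\pm$, $S$ and $U$, its error term is at most $N\Gamma(K)/\theta\le\delta/16$. As $\beta\theta/N=\delta/12$, we obtain

$$
\hat x\ge K-\frac\delta6-\frac\delta{16}\ \text{ on }B_\pm,\qquad 
\hat x\le\frac\delta6+\frac\delta{16}\ \text{ on }U,\qquad 
\hat x\le\delta+\frac\delta{12}+\frac\delta{16}\ \text{ on }S .
$$

The differences between $B_\pm$ and $S$ are therefore at least $K-11\delta/8\ge K/2$. So the horizontal inflows into $S$ are at least $\phi'(K/2)\ge\theta/2$. Lemma 3.1 with $\theta_1=\theta/2$ and $\theta_2=-\theta$ gives

$$
\hat x\ge\frac\delta2-\frac\delta{12}-\frac\delta{16}=\frac{17\delta}{48}\quad\text{on }S.
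$$

Since $\hat x\le11\delta/48$ on $U$, this proves (3.1).

Under (3.2), formula (1.2) gives $1-\theta\le\gamma/K\le1/588$. Hence $192w^2\Gamma(K)\le\frac{192}{196}\beta\le\beta\theta^2$. Also $K\ge3\delta$ and $\delta/8\ge\beta/(9w)$. □

By nonexpansiveness, half of the bound (3.1) survives any noise of maximum norm at most $\delta/32$. The next result limits the reach of false edges, whatever the image looks like outside a window.

**Theorem 3.3.** *Let $\mathbf A=\mathbf I$ and $\phi'(\infty)=1$.*

*(a) Suppose that $\mathbf b$ has oscillation $\Omega_b$ on $z+Q_{2m}$, where $m\ge1$, and put $\Omega=\Omega_b+2\beta/m$. Then*

$$
|D_k\hat x(z)|\le\Omega,\qquad \Gamma(D_k\hat x(z))\le44\,\Omega^2/\beta,\qquad k=1,2 .
$$

*(b) Let $\gamma<\infty$. Let $M(m)$ be the supremum of $|D_k\hat x(z)|$ over all $n$, $k$, $z$ and all data that are constant on $z+Q_{2m}$. Then*

$$
\frac{\beta}{45m}\le M(m)\le\frac{2\beta}m\qquad\text{if } 1\le m\le\tfrac1{70}\sqrt{\beta/\gamma},
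$$

$$
\Gamma(M(m))\le\frac\gamma2\qquad\text{if } m\ge19\sqrt{\beta/\gamma}.
$$

**Proof.** (a) Choose $T>0$ larger than all differences of $\hat{\mathbf x}$. For $z'\in z+Q_m$, apply the last assertion of Lemma 3.1 to $\pm\hat{\mathbf x}$ on $z'+Q_m$, with $\theta_1=\theta_2=-\phi'(T)\ge-1$. It shows that $\hat x(z')$ lies within $\beta/m$ of the interval spanned by the values of $\mathbf b$ on $z+Q_{2m}$.

Thus, on $z+Q_m$, both the oscillation of $\hat{\mathbf x}$ and $|\hat{\mathbf x}-\mathbf b|$ are at most $\Omega$. Corollary 2.3 and $1/m\le\Omega/(2\beta)$ give

$$
\Gamma(D_k\hat x(z))\le16\,\Omega^2/\beta+56\,\Omega/m\le44\,\Omega^2/\beta .
$$

(b) With $\Omega_b=0$, part (a) gives $M(m)\le2\beta/m$ and $\Gamma(M(m))\le176\beta/m^2$. This proves both upper bounds. For the lower bound, use Theorem 3.2 with $w=4m+1\le5m$ and $z=(2m+1,0)$. □

Thus, for large $\beta/\gamma$, the largest false jump is still of order $\sqrt{\beta\gamma}$ at a distance of order $\sqrt{\beta/\gamma}$. A fixed factor farther away, it is bounded independently of $\beta$ and of the contrast.

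For $\phi_3$, the weights in (1.3) satisfy

$$
\phi''(t)/\phi''(0)=(1+t^2/\alpha)^{-3/2}=(1-\Gamma(t)/\gamma)^3 .
$$

Beyond the reach this ratio is at least $1/8$. On the false edge obtained under (3.2) it is at most $(9w\gamma/\beta)^3$, although the data are constant there.

Refinement of the grid on a fixed unit square corresponds to

$$
\beta=\beta_0n^2,\qquad \mathbf b=n\mathbf b_0,\qquad \mathbf u=\hat{\mathbf x}/n . \tag{3.3}
$$

Indeed, $n^{-4}\mathcal J$ is then the difference approximation of $\int(u-b_0)^2+\beta_0[\phi(\partial_1u)+\phi(\partial_2u)]$.

**Corollary 3.4.** *Let $\mathbf A=\mathbf I$, fix $\beta_0>0$, and use the scaling (3.3).*

*(a) If $\gamma=\infty$, then $|D_ku|\le C/n$ everywhere, with $C$ depending only on $\phi$, $\beta_0$ and a bound for the oscillation of $\mathbf b_0$.*

*(b) If $\gamma<\infty$, there are $c,\varepsilon>0$ and two-level images $\mathbf b_0$ of fixed contrast with the following property. For all large $n$, $\mathbf u$ jumps by at least $c$ between two adjacent rows, along $\lfloor\varepsilon n\rfloor$ consecutive columns on which $\mathbf b_0$ vanishes.*

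**Proof.** For (a), apply Corollary 2.3 with $m=n$ and $E=\Omega=n\operatorname{osc}\mathbf b_0$. It bounds $\Gamma(nD_ku)$ independently of $n$.

For (b), we may assume $\phi'(\infty)=1$ after changing $\beta_0$. Take

$$
\varepsilon=\min\{\tfrac1{26},\tfrac1{14}\sqrt{\beta_0/\gamma}\},\qquad w=\lfloor\varepsilon n\rfloor,\qquad K=6\beta_0n/\varepsilon .
$$

Then (3.2) holds for large $n$, and we may take $c=\beta_0/(9\varepsilon)$. □

This alternative concerns the limit $n\to\infty$. On a fixed grid, the first part of Theorem 3.2 also produces false edges for $\phi_2$, whose function $\Gamma$ grows only logarithmically.

### 3.2. Deblurring

With blur there is no maximum principle, and we compare with the denoising problem instead.

**Theorem 3.5.** *There is an absolute integer $C_0$ with the following property. Let $\mathbf A$ be the convolution with a nonnegative kernel of sum one supported in $Q_\rho$, where $\rho\ge1$. Assume (3.2) with $K=3\beta/w$, and let $w\ge C_0\rho$. Let $\mathbf b=\mathbf A\mathbf x_{w,K}+\boldsymbol\eta$ with $\|\boldsymbol\eta\|_2^2\le\rho wK^2$.*

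*Then for every minimizer $\hat{\mathbf x}$ there is a horizontal segment of at least $w/4$ pixels $z$ on which the mean of*

$$
\hat x(z)-\hat x(z+C_0\rho\, e_2)
$$

*is at least $K/54$. The columns of this segment are at distance at least $w/4$ from those of both squares.*

**Proof.** Write $\mathbf x_0=\mathbf x_{w,K}$. Let $\mathbf u$ be the minimizer in Theorem 3.2, and put

$$
\mathbf r=\mathbf x_0-\mathbf u,\qquad \mathbf d=\mathbf A\mathbf x_0-\mathbf x_0,\qquad \mathbf y=\mathbf A\hat{\mathbf x}.
$$

First let $\boldsymbol\eta=0$. By convexity and translation invariance, $\Phi(\mathbf y)\le\Phi(\hat{\mathbf x})$. Since $\mathcal J(\hat{\mathbf x})\le\mathcal J(\mathbf u)$ and $\|\mathbf A\|_2\le1$,

$$
\|\mathbf y-\mathbf b\|_2^2+\beta\Phi(\mathbf y)\le\|\mathbf r\|_2^2+\beta\Phi(\mathbf u).
$$

As $\beta\nabla\Phi(\mathbf u)=2\mathbf r$, we also have $\beta\Phi(\mathbf y)\ge\beta\Phi(\mathbf u)+2\mathbf r^T(\mathbf y-\mathbf u)$. Substituting $\mathbf y-\mathbf b=(\mathbf y-\mathbf u-\mathbf d)-\mathbf r$, we obtain

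$$
\|\mathbf y-\mathbf u-\mathbf d\|_2^2\le-2\mathbf r^T\mathbf d\le2K\|\mathbf d\|_1\le2K\rho\|\mathbf G\mathbf x_0\|_1=192\rho wK^2 .
$$

The map $\mathbf b\mapsto\mathbf A\hat{\mathbf x}$ is nonexpansive in the Euclidean norm, because $\nabla\Phi$ is monotone. Hence, with noise, $\|\mathbf y-\mathbf u-\mathbf d\|_2\le15K\sqrt{\rho w}$.

Let $C_0\ge12$, $l=C_0\rho$ and

$$
R=\{(i,j):w/3\le i\le2w/3,\ -l<j\le0\}.
$$

Then $R$ has at least $w/4$ columns, $R\subset S$, $R+le_2\subset U$, and $\mathbf d$ vanishes on both $R$ and $R+le_2$. By Theorem 3.2 and the Cauchy–Schwarz inequality, the mean of $y(z)-y(z+le_2)$ over $R$ is at least

$$
\frac K{27}-15K\sqrt{\frac{2\rho w}{|R|}}\ge\frac K{27}-15K\sqrt{\frac8{C_0}}\ge\frac K{54},
$$

provided that $C_0$ is large enough.

Finally, $\mathbf y$ is a convex combination of translates of $\hat{\mathbf x}$ by vectors in $Q_\rho$. So the same bound holds for $\hat{\mathbf x}$ on some row of some such translate of $R$. Its columns are at distance at least $w/3-\rho\ge w/4$ from the squares. □

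## 4. The sharp exponent for splitting-type problems

We now return to the integral (1.4). Linear growth means $c|t|-C\le f_k(t)\le C(1+|t|)$ with $c>0$.

**Theorem 4.1.** *Let $f_1,f_2\in C^2(\mathbb R)$ have linear growth and satisfy $0\le f_k''\le\Lambda$.*

*(a) Suppose that $f_1-\chi$ is convex for an admissible $\chi$ with $\Gamma_\chi(\infty)=\infty$. Then, for every bounded Lipschitz domain $\mathcal D\subset\mathbb R^2$ and every $u_0\in W^{1,1}\cap L^\infty$, some generalized minimizer has distributional derivative $\partial_1u\in L^\infty_{\rm loc}(\mathcal D)$. If $f_2$ satisfies the same hypothesis, this minimizer is locally Lipschitz.*

*(b) Suppose that $f_1=f_2=\phi$ is admissible, $\phi''>0$ and $\gamma<\infty$. Then on $\mathcal D=(-1,1)^2$ there is $u_0\in W^{1,1}\cap L^\infty$ for which the generalized minimizer is unique and jumps along the whole segment $\{0\}\times(-1,1)$.*

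**Proof.** (a) Choose $u_0^\nu\in C^\infty(\overline{\mathcal D})$ converging to $u_0$ in $W^{1,1}$, with $|u_0^\nu|\le\|u_0\|_\infty$. Let $u_\nu$ minimize

$$
I_\nu[u]=I[u]+\frac{\varepsilon_\nu}2\int|\nabla u|^2\quad\text{in }u_0^\nu+W_0^{1,2}.
$$

The functional $I$ is Lipschitz on $W^{1,1}$, and $C_c^\infty$ is dense in $W_0^{1,1}$. We can therefore choose $\varepsilon_\nu\in(0,1]$ so small that $u_\nu-u_0^\nu+u_0$ is a minimizing sequence for $I$. A subsequence of $u_\nu$ then converges in $L^1$ to a generalized minimizer $u$. Moreover, $|u_\nu|\le\|u_0\|_\infty$ by the maximum principle, and $u_\nu\in C^1(\mathcal D)$ by uniform ellipticity.

Fix $\nu$ and a closed axis-parallel square of side $4R$ in $\mathcal D$. Divide it into cells of side $h=R/m$, and cut each cell along a diagonal. Let $u^h$ minimize $I_\nu$ on the square among the continuous piecewise linear functions that agree with $u_\nu$ at the boundary nodes.

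The nodal interpolants of $u_\nu$ converge to $u_\nu$ in $W^{1,\infty}$. Hence $\limsup I_\nu[u^h]\le I_\nu[u_\nu]$ on the square. By lower semicontinuity and uniqueness of the minimizer, $u^h\rightharpoonup u_\nu$ in $W^{1,2}$.

On each triangle, $\partial_ku^h$ is the difference quotient along one leg. So the nodal values $x=u^h/h$ satisfy $\mathcal L_1x+\mathcal L_2x=0$ at the interior nodes, with $a_k(t)=f_k'(t)+\varepsilon_\nu t$. The discrete maximum principle gives $|u^h|\le\|u_0\|_\infty$.

Apply Theorem 2.2 with $\bar\chi(t)=(\Lambda+1)t^2/2$ and $\tau=2\|u_0\|_\infty/R$. On the concentric square of side $2R$ it yields

$$
\Gamma_\chi(\partial_1u^h)\le24\,\tau\chi'(\tau)+32(\Lambda+1)\tau^2 .
$$

This bounds $|\partial_1u^h|$ independently of $h$ and $\nu$. The bound passes to $u_\nu$ and then to $u$. Exchanging the coordinates proves the last assertion.

(b) Normalize $\phi'(\infty)=1$. The conjugate function $\phi^*(p)=\int_0^{|p|}\sigma$ takes values in $[0,\gamma]$ on $[-1,1]$. Define

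$$
u(s,t)=\operatorname{sgn}(s)\big[1+\gamma-\phi^*(1-|s|)+\phi^*(t)\big],\qquad p(s,t)=\big(1-|s|,\ t\operatorname{sgn}s\big).
$$

Let $\Sigma=\{0\}\times(-1,1)$. On each component of $\mathcal D\setminus\Sigma$, the function $u$ is bounded and lies in $W^{1,1}$, and we have $p_k=\phi'(\partial_ku)$, $|p_k|<1$ and $\operatorname{div}p=0$. On $\Sigma$ we have $p_1=1$ and $u^+-u^-\ge2$. Choose $u_0\in W^{1,1}\cap L^\infty$ with the same boundary trace as $u$.

The generalized minimizers are exactly the minimizers in $BV(\mathcal D)$ of the relaxed functional (see Section 1 of [7]). Here it is

$$
\bar I[v]=\sum_{k=1}^2\Big(\int_{\mathcal D}\phi(\partial_k^av)+|\partial_k^sv|(\mathcal D)\Big)+\int_{\partial\mathcal D}|u_0-v| ,
$$

where $\partial^a$ and $\partial^s$ denote the absolutely continuous and singular parts. Let $\mathbf n$ be the outer normal. Integration by parts in each half and Fenchel's inequality give

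$$
\begin{aligned}
\int_{\partial\mathcal D}u_0\,p\cdot\mathbf n&=\int_{\mathcal D\setminus\Sigma}p\cdot Dv+\int_\Sigma(v^+-v^-)+\int_{\partial\mathcal D}(u_0-v)\,p\cdot\mathbf n\\
&\le\bar I[v]+\int_{\mathcal D}\big(\phi^*(p_1)+\phi^*(p_2)\big).
\end{aligned}
$$

Equality holds for $v=u$, so $u$ is a minimizer.

For any other minimizer $v$, equality forces $\partial_k^av=\partial_k^au$. It also excludes a singular part off $\Sigma$, because $|p_k|<1$ there. Finally, it forces $v=u_0$ on the sides $s=\pm1$, where $p\cdot\mathbf n=0$. Hence $v=u$ in both halves. □

Under the hypotheses on $f_1,f_2$ in Theorem 1.1, part (a) applies for every $\mu_1\le2$, with $\chi(t)=c\,(|t|-\log(1+|t|))$. For every $\mu>2$, part (b) applies to the potential with $\phi''(t)=(\mu-1)(1+|t|)^{-\mu}$. It also applies to $\phi_3$ and $\phi_4$.

## 5. Concluding remarks

For the admissible potentials in (1.1), the creation of edges is governed by the asymptote of the potential, and smoothness or strict convexity does not prevent it. In denoising with the asymptote $|t|-\gamma$, false edges reach a distance of order $\sqrt{\beta/\gamma}$. An approximation of (1.3) that takes its weights from the observed image can therefore miss degenerate weights within that distance of the true edges.

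We have not optimized the constants, and $C_0$ in Theorem 3.5 is very large. The contrast-independent bound on the reach is proved only for $\mathbf A=\mathbf I$. For a general blur, Corollary 2.3 requires local bounds on the restored image and on the residual. The proof of Theorem 2.2 uses the fact that there is only one transverse direction, so it does not cover three-dimensional images. Second-order differences are also not treated.
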